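# RELU DISCRIMINATORS OF ANY DEPTH AND WIDTH CREATE SPURIOUS LOCAL MINIMA IN GENERATIVE ADVERSARIAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the discriminator of a Wasserstein GAN ranges over all Lipschitz functions, every local minimum for a fully flexible generator is global. We show that this property fails for spectrally normalized, fully connected ReLU discriminators of every depth and width. More generally, in any dimension $D\ge 38$, it fails for every rotation-invariant class of 1-Lipschitz ReLU networks of bounded size that contains the single neurons. The result holds for the Wasserstein, logistic and hinge losses, with the discriminator solved exactly. We construct a smooth data density and a local minimum whose samples all lie outside the support of the data. At fixed depth, the loss and the radius of this minimum are at least inverse polynomial in the width and the dimension. The minimum exists in the space of distributions, so enlarging the generator cannot remove it.

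## 1 INTRODUCTION

A generative adversarial network (GAN) fits a generator $g$ to a data distribution $\mathbb Q$ on $\mathbb R^D$ by training it against a discriminator (Goodfellow et al., 2014). With an integral probability metric (IPM), the generator solves

$$\min_g\ \max_{f\in\mathcal F}\ \mathbb E\big[f(g(Z))\big]-\mathbb E_{Y\sim\mathbb Q}\big[f(Y)\big],\tag{1.1}$$

where $Z$ is latent noise. A natural hope is that (1.1) has no bad local minima once the inner problem is solved and the generator is overparametrized.

Anonymous (n.d.) proves a theorem in this direction. Under regularity conditions, stationary points of a wide two-layer generator are close to $\mathbb Q$ in total variation, provided that $\mathcal F$ has enough *discriminative ability*. This last hypothesis asks that a discriminator can be modified on an arbitrary small set without leaving $\mathcal F$. It is verified there for the class of all 1-Lipschitz functions, and it is meant to describe the neural networks that replace that class in practice. Does any finite network have enough discriminative ability to rule out bad local minima?

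ReLU networks are the natural candidates. They can place kinks anywhere, they form localized bumps at arbitrarily small scales, and as they grow they approximate every Lipschitz function. One might therefore expect a large ReLU network to inherit the landscape of the Wasserstein distance.

We prove that, under the usual Euclidean constraints on the weights, it does not at any size. Our main observation is that the kinks of a ReLU network are flat, and averaging over curved surfaces smooths them. Against distributions that are uniform on products of two spheres, every such network acts like a function of two variables with nine bounded derivatives. At small scales this function is close to a polynomial of degree eight. We choose the data so that the optimal polynomial is forced to have eighteen wells, and the generator is caught in them.

**Our Contributions.** First, we construct spurious local minima for ReLU discriminators of arbitrary depth and width, for all the losses above, with inverse polynomial bounds at fixed depth (Theorem 4.1). The bounds can be made independent of the dimension (Corollary 4.2), and the minima are attained by finite ReLU generators (Corollary 4.3). Second, we prove a barrier that stops descent methods. It applies to the two-layer generator of Anonymous (n.d.), uniformly in its width (Theorem 4.4 and Corollary 4.5).

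**Related Work.** Arora et al. (2017) show that a bounded discriminator can assign a small loss to a distribution far from the data, and Zhang et al. (2018) characterize the classes whose global minimizer is $\mathbb Q$. Those results concern the value of the loss. Ours concerns its local minima, and it holds for classes that identify every distribution in the unit ball.

No et al. (2021) rule out spurious stationary points for an infinitely wide generator against a discriminator made of fixed random sigmoid features. Sun et al. (2020) find bad local minima of the logistic objective on finite samples with an unrestricted discriminator, and leave the landscape of the Wasserstein GAN open. For kernel discrepancies, Chizat et al. (2026) prove global convergence in the Coulomb case and local convergence for smoother kernels. Rosenzweig et al. (2026) show that absolutely continuous critical points of the energy distance are optimal. The sliced Wasserstein loss has spurious critical points (Vauthier et al., 2025), including smooth and stable ones in the plane (arXiv:2612.44910). These analyses use an explicit description of the optimal discriminator, which is unavailable for deep networks. The spurious minima of Safran & Shamir (2018) and Zimmermann et al. (2026) concern the parameters of a ReLU regression model.

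Several of our tools are classical. Eldan & Shamir (2016) use the Fourier transform of radial functions to limit shallow networks. Logarithmic bounds for Fourier transforms of polytopes appear in Brandolini et al. (1997). Our polynomial defines a rational Harnack curve (see Kenyon & Okounkov, 2006), and its rigidity comes from counting double zeros, as in Hilbert's work on nonnegative polynomials (see Reznick, 2000). Passing to polynomials at small scales resembles the flat limit of kernels (Driscoll & Fornberg, 2002).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\mathcal W_1$ for the Wasserstein distance. All distributions have finite first moments. Constants $c,C>0$ may change from line to line and depend only on the loss functions of Section 3.2.

## 2 BACKGROUND

### 2.1 Local Minima of Implicit Generative Models

Let $\Phi$ be a loss on distributions that is minimized at $\mathbb Q$, and write $\Phi(g)$ for its value at the law of $g(Z)$. On a compact latent space, a small change in the parameters of a network moves every sample by a small amount. This suggests the following notion, which is standard for interaction energies (Balagué et al., 2013).

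**Definition 2.1.** A distribution $\mathbb P$ is an *$r$-local minimum* if $\Phi(\mathrm{law}(X'))\ge\Phi(\mathbb P)$ whenever $X\sim\mathbb P$ and $|X'-X|\le r$ almost surely. It is *spurious* if $\Phi(\mathbb P)>\Phi(\mathbb Q)$.

The perturbation may move each sample separately, and it may be random. Hence any parameter $\theta$ that generates $\mathbb P$ is a local minimum of $\theta\mapsto\Phi(g_\theta)$, whatever the architecture.

### 2.2 Integral Probability Metrics

The IPM of a class $\mathcal F$ is $\sup_{f\in\mathcal F}|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|$. For the 1-Lipschitz functions it equals $\mathcal W_1$, the objective of Arjovsky et al. (2017). The next lemma is a standard consequence of displacement interpolation.

**Lemma 2.2.** Let $\mathbb Q$ be supported in the unit ball. Suppose that $\mathcal W_1(\cdot,\mathbb Q)-\eta\le\Phi\le\mathcal W_1(\cdot,\mathbb Q)$ for distributions on that ball. Then every $r$-local minimum $\mathbb P$ on the ball, with $r\le2$, satisfies $\mathcal W_1(\mathbb P,\mathbb Q)\le2\eta/r$.

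Taking $\eta=0$ shows that the ideal Wasserstein objective has no spurious local minima.

## 3 GANS WITH RELU DISCRIMINATORS

### 3.1 Discriminator as a Deep ReLU Network

Fix a width $W\ge1$ and a number of hidden layers $H\ge1$.

**Assumption 3.1.** The class $\mathcal F$ is the closure, under locally uniform convergence, of a set of ReLU networks $\mathbb R^D\to\mathbb R$ with at most $H$ hidden layers of at most $W$ units each. Moreover:

1. Every $f\in\mathcal F$ is 1-Lipschitz and has $|f(0)|\le1/4$.
2. If $f\in\mathcal F$ and $O$ is orthogonal, then $f\circ O\in\mathcal F$.
3. The class contains $0$ and the neurons $\pm(w^\top x-b)_+$ with $|w|=1$ and $0\le b\le1$.

Examples are the fully connected networks whose weight matrices have spectral norm at most one (Miyato et al., 2018), those whose matrices have Frobenius norm at most one, and all 1-Lipschitz networks of the given size. Other continuous piecewise linear activations with finitely many pieces reduce to ReLU after a change of width. The class $\mathcal F$ is compact by the Arzelà–Ascoli theorem.

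### 3.2 Minimax Formulation

We study

$$\Phi(\mathbb P)=\max_{f\in\mathcal F}L(\mathbb P,f),\qquad L(\mathbb P,f)=\mathbb E_{\mathbb P}[c_1(f)]+\mathbb E_{\mathbb Q}[c_2(f)]-\gamma\,\psi(f).\tag{3.1}$$

The losses $c_1,c_2$ are concave and 2-Lipschitz on $\mathbb R$ and smooth on $[-\frac12,\frac12]$. They satisfy $c_1(0)=c_2(0)=0$ and $c_1'(0)=-c_2'(0)=1$. With $c_2(t)=c_1(-t)$, the choices

$$c_1(t)=t,\qquad c_1(t)=2\log\frac{2}{1+e^{-t}},\qquad c_1(t)=\min(t,1)$$

give the Wasserstein, original and hinge GANs, up to normalization. The regularizer $\psi:\mathcal F\to[0,1]$ is continuous and rotation invariant, with $\psi(0)=0$, and $\gamma\ge0$.

Concavity gives $c_1+c_2\le0$, so $\Phi\ge0=\Phi(\mathbb Q)$. We also have

$$|\Phi(g)-\Phi(g')|\le2\,\mathbb E|g(Z)-g'(Z)|.\tag{3.2}$$

The bound on $f(0)$ is only a normalization. Our distributions lie in the ball of radius $1/4$. If $f$ has one sign on that ball, then by concavity, shifting it toward zero does not decrease the first two terms of $L$. So an unrestricted output bias gives the same unregularized objective there.

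When $c_1$ is linear, our results also hold with $\mathcal F$ replaced by its closed convex hull. This covers regularized IPMs over convex classes, as used by Anonymous (n.d.).

### 3.3 Descent Algorithms

Let $Z$ take values in a compact set $\mathcal Z$.

**Definition 3.2.** A sequence of generators $(g_k)_{k\ge0}$ is an *$(\alpha,\delta)$-descent* if $\sup_{\mathcal Z}|g_{k+1}-g_k|\le\alpha$ and $\Phi(g_k)\le\Phi(g_0)+\delta$ for all $k$.

This includes any method with small steps that decreases $\Phi$, or that decreases an empirical objective within $\delta/2$ of $\Phi$.

Our main example is the generator of Anonymous (n.d.),

$$g_\theta(z)=\frac1{\sqrt m}\sum_{i=1}^m\sigma([\theta]_i^\top z)\,a_i,\qquad |z|\le1.\tag{3.3}$$

Here $\sigma$ and $\sigma'$ are 1-Lipschitz. The vectors $a_i$ are drawn independently and uniformly from $\{\pm D^{-1/2}\}^D$ and then frozen.

**Lemma 3.3.** We have $\sup_z|g_\theta-g_{\theta_0}|\le|\theta-\theta_0|$. If $|\theta_0|\le2\sqrt m$, then $g_\theta-g_{\theta_0}$ is $3|\theta-\theta_0|$-Lipschitz in $z$.

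## 4 MAIN RESULTS

### 4.1 Existence of Spurious Local Minima

**Theorem 4.1 (Main Theorem).** There is a constant $C$, depending only on $c_1,c_2$, with the following property. Let $D\ge38$, let $W,H\ge1$, and put

$$r=(DW)^{-CH}.$$

There is a data distribution $\mathbb Q$ with a smooth, compactly supported density such that, for every $\mathcal F$ satisfying Assumption 3.1, every $\psi$ and every $\gamma\in[0,r]$, some distribution $\mathbb P$ satisfies the following.

1. The support $\Sigma$ of $\mathbb P$ is at distance at least $2r$ from the support of $\mathbb Q$, and $\Phi(\mathbb P)\ge r$.
2. Every distribution $\mathbb P'$ supported within distance $r$ of $\Sigma$ satisfies
$$\Phi(\mathbb P')\ge\Phi(\mathbb P)+r\int\operatorname{dist}(x,\Sigma)^2\,d\mathbb P'(x).\tag{4.1}$$
3. The distribution $\mathbb P$ is a mixture of at most 18 uniform distributions on products of two centered spheres, in $\mathbb R^{\lfloor D/2\rfloor}\times\mathbb R^{\lceil D/2\rceil}$.

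In particular, $\mathbb P$ is a spurious $r$-local minimum with $\mathrm{TV}(\mathbb P,\mathbb Q)=1$.

No symmetry is required of the competitor $\mathbb P'$. Some decay of $r$ is unavoidable: by Lemma 2.2, a class that approximates $\mathcal W_1$ within $\eta$ forces $r^2\le\eta$. So larger discriminators can shrink these traps, but at fixed depth they do so at most polynomially.

If the data may lie in a subspace, the dimension drops out of the bound, and invariance is needed only within that subspace.

**Corollary 4.2.** Let $\gamma=0$, and let $\Pi$ be the orthogonal projection onto a 38-dimensional subspace $E$. Let $\mathcal F$ be a compact class of 1-Lipschitz functions that is closed under $f\mapsto f\circ\Pi$ and whose restrictions to $E$ satisfy Assumption 3.1. Then, for some $\mathbb Q$ on $E$, there is an $r$-local minimum $\mathbb P$ with $\Phi(\mathbb P)\ge r$ and $\mathrm{TV}(\mathbb P,\mathbb Q)=1$, where $r=(38W)^{-CH}$.

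**Corollary 4.3.** In Theorem 4.1, let the latent variable consist of a one-hot label with the mixture weights of $\mathbb P$ and two independent uniform unit vectors. Then a two-layer ReLU generator of width $36D$ generates $\mathbb P$ exactly. It is a spurious local minimum with respect to all of its parameters, and it remains one inside any larger network that computes the same function.

### 4.2 Failure of Descent for Wide Generators

On a connected latent space, continuous generators can only approximate $\mathbb P$. Such approximations are trapped as well. Below, $\mathbb Q,\mathbb P,r$ are as in Theorem 4.1.

**Theorem 4.4.** Let $g^*$ be a measurable map with $g^*(Z)\sim\mathbb P$, and let $\mathcal V\subset C(\mathcal Z;\mathbb R^D)$ be compact. The following holds for all sufficiently small $\delta>0$. If $\mathbb E|g_0(Z)-g^*(Z)|\le\delta$, then every $(r/2,\delta)$-descent with $g_k-g_0\in\mathcal V$ satisfies, for all $k$,

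$$\Phi(g_k)\ge r-2\delta,\qquad \mathrm{TV}\big(\mathrm{law}(g_k(Z)),\mathbb Q\big)\ge1-\delta/r.$$

The next corollary applies this to the bounded parameter displacements of neural tangent kernel analyses. It also shows that a good generator is within reach, so the obstruction is one of optimization.

**Corollary 4.5.** In (3.3), let $\sigma=\tanh$ and $Z=(1/2,\widetilde Z)$, where $\widetilde Z$ is uniform on a centered ball of radius $1/2$ in any positive dimension. There is $R_0$ such that, for all $R\ge R_0$ and $\eta>0$, some $\delta>0$ has the following property. Almost surely, for all large $m$, there is a parameter $\theta_0$ such that:

1. The ball $\{|\theta-\theta_0|\le R\}$ contains a parameter with $\Phi(g_\theta)\le r/4$.
2. Every $(r/2,\delta)$-descent that starts at $\theta_0$ and stays in this ball has loss at least $r/2$, and total variation error at least $1-\eta$, at every iteration.

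These are worst-case statements. We do not show that random initialization reaches the trap, and the exponent $C$ is large. Weight clipping, general convolutional first layers and dimensions below 38 are not covered. The results do not contradict Theorem 4.8 of Anonymous (n.d.), which assumes, among other things, that the stationary point has a density. They show that no unconditional theorem of that kind holds for these discriminators.

## 5 PROOF SKETCH

**Smoothing a ReLU Network.** Write $x=(x',x'')$ with blocks of dimensions $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. Let $\Xi',\Xi''$ be independent uniform unit vectors in the two blocks. For a scale $\lambda>0$ and $s\in[\frac18,\frac38]^2$, define

$$A_f(s)=\frac1\lambda\,\mathbb E\Big[c_1\big(f(\lambda\sqrt{s_1}\,\Xi',\lambda\sqrt{s_2}\,\Xi'')\big)-c_1\big(f(0)\big)\Big].$$

**Lemma 5.1.** For $\lambda\le c$ and $f\in\mathcal F$, the derivatives of $A_f$ of order at most 8 exist. They are bounded by $(2W)^{CH}$ and are Lipschitz with the same constant.

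To prove this, we restrict the network to random 38-dimensional subspaces, where it has at most $(2W)^{CH}$ pieces. After a cutoff, its Fourier transform is integrable, and the spherical average of each plane wave is smooth.

In the other direction, mixtures of neurons produce all small polynomials in $s$.

**Lemma 5.2.** Let $v$ be a polynomial in two variables of degree at most 8, with $v(0)=0$ and coefficients bounded by $cD^{-8}$. On the unit ball, $v(|x'|^2,|x''|^2)$ is the mean of a probability measure on the functions listed in Assumption 3.1(3).

**A Rigid Polynomial.** Let $V$ be the space of real polynomials of degree at most 8 on $\mathbb R^2$.

**Lemma 5.3.** There are $p\in V$ of degree exactly 8 and a set $S$ of 18 points such that:

1. At each point of $S$, we have $p=0$, $\nabla p=0$ and $\nabla^2p\succ0$.
2. The polynomial $p$ takes a negative value.
3. Every $u\in V$ with $u=0$ and $\nabla u=0$ on $S$ is a multiple of $p$.

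Fix a closed square $B$, centered at the origin, whose interior contains $S$ and a point where $p<0$. Let $\|u\|=\max_B|u|$, and rescale $p$ so that $\|p\|=1$. Let $\nu$ be the uniform distribution on $S$.

**Lemma 5.4.** There is a smooth probability density $q_0$, compactly supported in $\operatorname{int}B\setminus S$, with $\int uq_0=\int u\,d\nu$ for all $u\in V$. There is also a smooth function $\chi$, compactly supported in $\{q_0>0\}$, with $\int p\chi=-1$ and $\int u\chi=0$ whenever $\deg u\le7$.

**Identifying the Optimal Discriminator.** We give the squared radii of the data a rescaled copy of the density $q_0+t\chi$, with $t$ small. We then minimize $\Phi$ over distributions confined to small discs around $S$. The loss stays positive, because $p$ is nonnegative on the discs and has negative mean under the data.

The minimax theorem supplies a mixture of optimal discriminators that attains its minimum over the discs on the support of the minimizer. This mixture is nearly a polynomial, and Lemma 5.3(3) forces it to be nearly a positive multiple of $p$, up to a constant. Its minimum points are therefore interior to the discs. So the confinement is inactive, and the constrained minimizer is a true local minimum. Appendix B.1 gives the details.

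## REFERENCES

Anonymous. Provable convergence and global optimality of generative adversarial network. Manuscript under double-blind review, n.d.

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 209, 2013.

L. Brandolini, L. Colzani, and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.*, 35, 1997.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

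R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.*, 3, 1952.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

R. Kenyon and A. Okounkov. Planar dimers and Harnack curves. *Duke Math. J.*, 131, 2006.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

T. Miyato, T. Kataoka, M. Koyama, and Y. Yoshida. Spectral normalization for generative adversarial networks. *ICLR*, 2018.

A. No, T. Yoon, S. Kwon, and E. K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. *ICML*, 2021.

B. Reznick. Some concrete aspects of Hilbert's 17th problem. *Contemp. Math.*, 253, 2000.

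M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

*Smooth and stable spurious critical points of the sliced-Wasserstein loss.* arXiv:2612.44910.

E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020.

C. Vauthier, A. Korba, and Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525, 2025.

P. Zhang, Q. Liu, D. Zhou, T. Xu, and X. He. On the discrimination-generalization tradeoff in GANs. *ICLR*, 2018.

J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

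## A PROOFS FOR SECTIONS 2 AND 3

### A.1 Proof of Lemma 2.2

Let $(X,Y)$ be an optimal coupling of $\mathbb P$ and $\mathbb Q$, and put $X'=X+\frac r2(Y-X)$. Then $|X'-X|\le r$, so

$$\mathcal W_1(\mathbb P,\mathbb Q)-\eta\le\Phi(\mathbb P)\le\Phi(\mathrm{law}(X'))\le(1-r/2)\,\mathcal W_1(\mathbb P,\mathbb Q).\qquad\square$$

### A.2 Proof of Lemma 3.3

The first bound, which is part of Lemma 3.1 of Anonymous (n.d.), follows from $|a_i|=1$ and the Cauchy–Schwarz inequality. Since $|\sigma'|\le1$ and $\sigma'$ is 1-Lipschitz, the $z$-derivative of $g_\theta-g_{\theta_0}$ on the unit ball has norm at most

$$\frac1{\sqrt m}\sum_i\big|[\theta]_i-[\theta_0]_i\big|\,\big(1+|[\theta_0]_i|\big)\le|\theta-\theta_0|\Big(1+\frac{|\theta_0|}{\sqrt m}\Big).\qquad\square$$

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

**Step 1: The data.** Choose absolute constants $\varrho,\kappa>0$ such that the closed discs of radius $2\varrho$ around the points of $S$ are disjoint, lie in $B$, avoid $\operatorname{supp}q_0$, and satisfy $\nabla^2p\succeq2\kappa I$. Let $U$ be the union of the closed discs of radius $\varrho$. Then $p>0$ on $U\setminus S$. Put

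$$K=(DW)^{C_0H},\qquad t=\varepsilon K^{-2},\qquad h=t^2,\qquad\lambda=\varepsilon h^9.$$

We first choose the constant $C_0$ large and then the constant $\varepsilon$ small. In Steps 2–4, the constants $c,C$ do not depend on $\varepsilon$. Assume $\gamma\le\lambda h^9/2$.

Let $s_0=(\frac14,\frac14)$, and define $y(x)\in\mathbb R^2$ by

$$(|x'|^2,|x''|^2)=\lambda^2\big(s_0+h\,y(x)\big).$$

For $y\in B$, the set $T_y=\{x:y(x)=y\}$ is a product of two spheres with radii in $[\lambda/3,2\lambda/3]$. For a distribution $\rho$ on $B$, let $\rho^\uparrow$ be the corresponding mixture of the uniform distributions on the sets $T_y$.

By Lemma 5.4, $q=q_0+t\chi$ is a probability density for small $\varepsilon$. Set $\mathbb Q=q^\uparrow$. This distribution has a smooth density, and it does not depend on $\mathcal F$, $\psi$ or $\gamma$.

**Step 2: The reduced game.** For a probability measure $\mu$ on $\mathcal F$, put

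$$F_\mu(y)=h^{-8}\int A_f(s_0+hy)\,d\mu(f),\qquad \Omega(\mu)=\frac1{\lambda h^8}\int\Big(\gamma\psi(f)-\mathbb E_{\mathbb Q}\big[(c_1+c_2)(f)\big]\Big)d\mu(f).$$

Then $\Omega\ge0$. Randomizing $f$ does not change the maximum in (3.1), so

$$\phi(\rho):=\frac{\Phi(\rho^\uparrow)}{\lambda h^8}=\max_\mu\Big\{\int F_\mu\,d(\rho-q)-\Omega(\mu)\Big\}.\tag{B.1}$$

By Lemma 5.1 and Taylor's theorem at $s_0$, for $C_0$ large,

$$F_\mu=\pi+e,\qquad\pi\in V,\qquad\|e\|_{C^2(B)}\le Kh,\tag{B.2}$$

where the coefficients of degree 8 of $\pi$ are bounded by $K$. By Lemma 5.4, $\int\pi\,d(\nu-q)=-t\int\pi\chi$, and only those coefficients contribute. Hence

$$\phi(\nu)\le CKt.\tag{B.3}$$

For a signed measure $\tau$ on $B$, write $\|\tau\|_*=\max\{\int u\,d\tau:u\in V,\ \|u\|\le1\}$. If $\|u\|\le1$, the polynomial $s\mapsto h^8u((s-s_0)/h)$ has coefficients bounded by $C$. Apply Lemma 5.2 in the variable $x/\lambda$, using $\lambda(w^\top x/\lambda-b)_+=(w^\top x-\lambda b)_+$. This gives a mixture of neurons in $\mathcal F$ whose mean on $\{|x|\le\lambda\}$ is $\lambda h^8K^{-1}u(y(x))$ plus a constant.

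Each neuron $f$ in this mixture has $|f|\le\lambda$ on that ball. So $c_1(f)=f+O(\lambda^2)$ and $c_2(f)=-f+O(\lambda^2)$ there. Since $C\lambda^2+\gamma\le\lambda h^9$, we obtain

$$\phi(\rho)\ge K^{-1}\|\rho-q\|_*-h\qquad\text{for every distribution $\rho$ on $B$}.\tag{B.4}$$

**Step 3: A saddle point.** A zero-sum game with a continuous payoff on two compact metric spaces has a saddle point in mixed strategies (Glicksberg, 1952). Apply this to $U$ and $\mathcal F$ to obtain a saddle point $(\rho^*,\mu^*)$ of (B.1). Thus:

- $\rho^*$ minimizes $\phi$ among distributions on $U$;
- $\mu^*$ attains the maximum in (B.1) at $\rho^*$;
- $\rho^*$ is supported on the minimizers of $F_{\mu^*}$ in $U$.

Let $F=F_{\mu^*}-\min_UF_{\mu^*}$, so that $F\ge0$ on $U$ and $\int F\,d\rho^*=0$. Write $F=\pi+e$ as in (B.2), absorbing the constant into $\pi$.

Since $p\ge0$ on $U$ and $\int pq=-t$, we have $\|\rho^*-q\|_*\ge t$. Therefore (B.4) gives

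$$\phi(\rho^*)\ge t/(2K).\tag{B.5}$$

Combining $\phi(\rho^*)\le\phi(\nu)$ with (B.3) and (B.4), and using $\|q-\nu\|_*\le Ct$, we also get

$$\|\rho^*-q\|_*+\|\rho^*-\nu\|_*\le CK^2t=C\varepsilon.\tag{B.6}$$

**Step 4: The shape of $F$.** By (B.5), (B.6) and $\Omega\ge0$,

$$\frac t{2K}\le\int F\,d(\rho^*-q)\le CK^2t\,\|\pi\|+2Kt^2.$$

The last term is at most $t/(4K)$, so $\|\pi\|\ge cK^{-3}$. It follows that

$$\|e\|_{C^2(B)}/\|\pi\|\le CK^4t^2=C\varepsilon^2.$$

Put $u=\pi/\|\pi\|$. Using $F\ge0$ on $U$, $\int F\,d\rho^*=0$ and (B.6), we find

$$\|u\|=1,\qquad u\ge-C\varepsilon^2\ \text{ on }U,\qquad\int u\,d\nu\le C\varepsilon.\tag{B.7}$$

As $\varepsilon\to0$, the set of all $u\in V$ satisfying (B.7) shrinks to $\{p\}$. Indeed, the unit sphere of $V$ is compact, and any limit point is nonnegative on $U$ with nonpositive mean on $S$. It therefore vanishes on $S$ together with its gradient. By Lemma 5.3 it is a multiple of $p$, and its sign and norm make it equal to $p$.

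Conditions (B.7) do not involve $K$ or $\mathcal F$. So we can fix $\varepsilon$, depending only on $c_1,c_2$, for which $F/\|\pi\|$ is so close to $p$ in $C^2(B)$ that:

- $\nabla^2F\succeq\kappa\|\pi\|I$ on $U$;
- $F>0$ at all points of $U$ at distance at least $\varrho/4$ from $S$.

Each disc of $U$ then contains at most one zero of $F$, and that zero is within $\varrho/4$ of the center. Hence $\rho^*$ has at most 18 support points $y_i$. Each is an interior minimum of $F$, so on its disc

$$F(y)\ge cK^{-3}|y-y_i|^2.\tag{B.8}$$

**Step 5: Arbitrary competitors.** Let $\mathbb P=(\rho^*)^\uparrow$ and $\Sigma=\bigcup_iT_{y_i}$. This proves assertion 3.

Replace $f\sim\mu^*$ by $f\circ O$, where $O$ acts by independent uniform orthogonal maps on the two blocks. This preserves $F_{\mu^*}$ and $\Omega(\mu^*)$. The function $J(x)=\int c_1(f(x))\,d\mu^*(f)$ is now constant on each $T_y$. Consequently,

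$$J(x)=J_0+\lambda h^8F(y(x))\qquad\text{whenever }y(x)\in B,$$

where $J_0$ is the value of $J$ on $\Sigma$. For every distribution $\mathbb P'$,

$$\Phi(\mathbb P')\ge\int L(\mathbb P',f)\,d\mu^*(f)=\Phi(\mathbb P)+\int(J-J_0)\,d\mathbb P'.\tag{B.9}$$

The distance $d$ from $x$ to $T_{y_i}$ equals the distance between their pairs of radii. For $d\le\lambda/3$ this gives

$$\frac d{3\lambda h}\le|y(x)-y_i|\le\frac{2d}{\lambda h}.$$

Suppose $r\le\min(\varrho\lambda h/4,\lambda/6)$. If $d\le2r$, then $y(x)$ is within $2\varrho$ of $S$, so $x\notin\operatorname{supp}\mathbb Q$. If $d\le r$, then $y(x)$ lies in the disc of $U$ containing $y_i$, and (B.8) gives $J(x)-J_0\ge ch^6K^{-3}d^2$.

By (B.5) and (B.9), assertions 1 and 2 now hold for all $\gamma\le r$, provided that

$$r\le\min\Big\{\frac{\varrho\lambda h}4,\ \frac\lambda6,\ \frac{ch^6}{K^3},\ \frac{\lambda h^8t}{2K},\ \frac{\lambda h^9}2\Big\}.$$

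The right side is at least $K^{-C}$, which completes the proof. $\square$

### B.2 Proofs of Corollaries 4.2 and 4.3

For Corollary 4.2, apply Theorem 4.1 in $E$. If $X\sim\mathbb P$ and $|X'-X|\le r$, then $|\Pi X'-X|\le r$. Testing with the discriminators $f\circ\Pi$ gives

$$\Phi(\mathrm{law}(X'))\ge\Phi(\mathrm{law}(\Pi X'))\ge\Phi(\mathbb P).$$

For Corollary 4.3, the generator multiplies the two unit vectors by the radii selected by the label. Let $b\in\{0,1\}$ be a label coordinate, and let $\xi\in[-1,1]$ be a coordinate of one of the unit vectors. Then

$$b\xi=(\xi+b-1)_+-(-\xi+b-1)_+.$$

There are at most $18D$ such products, so $36D$ units suffice. Local minimality follows from Section 2.1. $\square$

### B.3 Proof of Theorem 4.4

For a continuous map $v$, let $\Delta(v)$ be the essential supremum of $\operatorname{dist}(g^*(Z)+v(Z),\Sigma)$. This is 1-Lipschitz in the uniform norm, so

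$$\mathcal K=\{v\in\mathcal V:r/2\le\Delta(v)\le r\}$$

is compact. The function $v\mapsto\mathbb E\operatorname{dist}(g^*(Z)+v(Z),\Sigma)^2$ is continuous and positive on $\mathcal K$. It is therefore at least some $\beta>0$ there. Let $\delta<r\beta/5$.

Put $v_k=g_k-g_0$. By (3.2) and the descent condition,

$$\Phi(g^*+v_k)\le\Phi(g_k)+2\delta\le\Phi(g_0)+3\delta\le\Phi(\mathbb P)+5\delta.$$

By (4.1), no $v_k$ belongs to $\mathcal K$. Since $\Delta(v_0)=0$ and $\Delta$ changes by at most $r/2$ per step, induction gives $\Delta(v_k)<r/2$ for all $k$.

Now (4.1) and (3.2) give $\Phi(g_k)\ge r-2\delta$. By Markov's inequality, $|g_0(Z)-g^*(Z)|\le r$ with probability at least $1-\delta/r$. On that event, $g_k(Z)$ lies within $3r/2$ of $\Sigma$, and $\mathbb Q$ gives this region no mass. $\square$

### B.4 Proof of Corollary 4.5

Since $Z$ has no atoms, there are measurable maps $g^*$ and $g^{\mathbb Q}$ that send it to $\mathbb P$ and $\mathbb Q$. For any continuous nonpolynomial activation, finite sums of neurons with biases are dense in the continuous functions on a compact set (Leshno et al., 1993). Here the first coordinate of $Z$ supplies the bias, and the possible output vectors span $\mathbb R^D$. So we can choose

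$$v(z)=\sum_{j=1}^M\beta_j\,\sigma'(w_j^\top z)\,a^{(j)},\qquad a^{(j)}\in\{\pm D^{-1/2}\}^D,$$

with $\mathbb E|g^*+v-g^{\mathbb Q}|\le r/32$. Fix $\alpha>0$ with $2M\alpha\le2^{-D-1}$ and $2\alpha\sum_j|w_j|^2\le1$. Put $R_0^2=8\alpha^{-1}\sum_j\beta_j^2$.

Given $R\ge R_0$, let $\mathcal V$ be the set of $3R$-Lipschitz maps bounded by $R$. Take $\delta\le\min(r/32,\eta r)$ small enough for Theorem 4.4. Approximate $g^*$ within $\delta/2$ in $L^1$ by a finite sum $\sum_l\widetilde\beta_l\,\sigma(\widetilde w_l^\top z)\,\widetilde a^{(l)}$, with $\widetilde\beta_l\ge0$ and $\widetilde a^{(l)}\in\{\pm D^{-1/2}\}^D$.

Let $n=\lfloor\alpha m\rfloor$, and define $\theta_0$ on disjoint groups of neurons as follows.

- For each $l$, give weight $\widetilde w_l$ to $\lfloor\widetilde\beta_l\sqrt m\rfloor$ neurons with output vector $\widetilde a^{(l)}$.
- For each $j$, give weights $w_j$ and $-w_j$ to $n$ pairs of neurons with output vector $a^{(j)}$.
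- Give weight zero to all other neurons.

Each output vector has limiting frequency $2^{-D}$, so almost surely this is possible for all large $m$. The pairs cancel because $\tanh$ is odd. For large $m$ we thus have $\mathbb E|g_{\theta_0}-g^*|\le\delta$ and $|\theta_0|^2\le m+O(\sqrt m)\le4m$. Lemma 3.3 and Theorem 4.4 give assertion 2.

For assertion 1, add $2\beta_j\sqrt m/n$ to the first weight coordinate of the $w_j$-neuron in each pair. The squared displacement is $4(m/n)\sum_j\beta_j^2\le R_0^2$. By Taylor's theorem, the output changes by $v+O(m^{-1/2})$. By (3.2), the new loss is at most $r/16+2\delta+O(m^{-1/2})\le r/4$. $\square$

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

The asserted bounds survive averages and uniform limits, so we may assume that $f$ is a network. For the same reason, they extend to the closed convex hull of $\mathcal F$ when $c_1$ is linear. This lemma is the only place where the network structure is used.

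*Reduction to dimension 38.* Both blocks have dimension at least 19. A uniform unit vector in a block is the image of a uniform unit vector in $\mathbb R^{19}$ under an independent uniform linear isometry. Condition on the two isometries. Composing $f$ with them gives a 1-Lipschitz network on $\mathbb R^{38}$ with the same width and depth. So we may assume $D=38$.

*Counting pieces.* Fix a simplex containing the ball of radius 2. Suppose that the first $j$ layers are affine on a simplex. The next layer cuts it by at most $W$ hyperplanes into convex polytopes, which have at most $(W+39)^{38}$ vertices in total. Triangulating each polytope with its own vertices gives at most $(W+39)^{38\cdot39}$ simplices.

By induction, the initial simplex splits into $N\le(2W)^{CH}$ simplices $\Delta$ on which

$$f(\lambda x)=f(0)+\lambda\ell_\Delta(x),$$

with $\ell_\Delta$ affine. The coefficients of $\ell_\Delta$ are bounded by $C$, because $f$ is 1-Lipschitz.

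*An integrable Fourier transform.* Fix a smooth cutoff $\vartheta$ that equals one on the unit ball and is supported in the ball of radius 2. Put

$$G(x)=\vartheta(x)\,\lambda^{-1}\big(c_1(f(\lambda x))-c_1(f(0))\big).$$

For $\lambda\le c$, each function $f(0)+\lambda\ell_\Delta$ maps the ball of radius 2 into $[-\frac12,\frac12]$, where $c_1$ is smooth. Since $G$ is Lipschitz, each of its distributional first derivatives has the form $\sum_\Delta\varphi_\Delta\mathbf 1_\Delta$. Here the functions $\varphi_\Delta$ are smooth and supported in the ball of radius 2, with $\|\varphi_\Delta\|_{C^{39}}\le C$.

Lemma D.1 below then gives, for $R\ge2$,

$$\int_{R/2\le|\omega|\le R}|\widehat G(\omega)|\,d\omega\le\frac{CN(\log R)^{39}}R.$$

Sum over $R=2,4,8,\dots$, and use $|\widehat G|\le C$ for $|\omega|\le1$. We obtain $\|\widehat G\|_{L^1}\le CN$.

*Spherical averages.* Let $j(\tau)=\mathbb Ee^{i\tau\xi_1}$, with $\xi$ uniform on the unit sphere of $\mathbb R^{19}$. The Fourier transform of a smooth density on the unit sphere of $\mathbb R^n$ is $O(|\omega|^{-(n-1)/2})$ (Stein, 1993, Chapter VIII, Theorem 1). Hence $|j^{(k)}(\tau)|\le C(1+|\tau|)^{-9}$ for $0\le k\le9$. By Fourier inversion,

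$$A_f(s)=(2\pi)^{-38}\int\widehat G(\omega)\,j(\sqrt{s_1}|\omega'|)\,j(\sqrt{s_2}|\omega''|)\,d\omega.$$

On $[\frac18,\frac38]^2$, each $s$-derivative of order at most 9 of the product of the two $j$-factors is bounded uniformly in $\omega$. Differentiating under the integral gives $\|A_f\|_{C^9}\le CN$. $\square$

### C.2 Proof of Lemma 5.2

For $k\ge2$ and $|\tau|\le1$,

$$\tau^k=k(k-1)\int_0^1b^{k-2}\big[(\tau-b)_++(-1)^k(-\tau-b)_+\big]\,db.$$

With independent uniform signs $\epsilon_l$, polarization gives

$$x_{i_1}\cdots x_{i_k}=\frac1{k!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_k\Big(\sum_l\epsilon_lx_{i_l}\Big)^k\Big].$$

So on the unit ball, every monomial of degree between 2 and 16 is a signed mixture of neurons of total weight at most $C$. For $1\le a+b\le8$, the function $|x'|^{2a}|x''|^{2b}$ is a sum of at most $D^8$ such monomials. For $c$ small, the total weight needed for $v$ is therefore at most one. Put the remaining weight on the zero function. $\square$

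### C.3 Proof of Lemma 5.3

Define $p$ by

$$p(\zeta^8,\tau^8)=\prod_{\alpha^8=\beta^8=1}(1-\alpha\zeta-\beta\tau).\tag{C.1}$$

The product has real coefficients and degree 64. It is unchanged when $\zeta$ or $\tau$ is multiplied by an eighth root of unity. So $p$ is a real polynomial of degree 8, and its complex zeros are exactly the points $(\zeta^8,(1-\zeta)^8)$ with $\zeta\in\mathbb C$.

*Real zeros.* Real values of $\zeta$ give points of $[0,\infty)^2$. Any other real zero comes from a conjugate pair $\zeta,\bar\zeta$, where the triangle with vertices $0,1,\zeta$ has angles $k\pi/8$ at $0$ and $l\pi/8$ at $1$. Here $k,l\ge1$ and $k+l\le7$, and the zero is

$$\big((-1)^k|\zeta|^8,\ (-1)^l|1-\zeta|^8\big).$$

There are 21 pairs $(k,l)$. They give distinct zeros, since side lengths determine a triangle. In three pairs both entries are even. Let $S$ consist of the other 18 zeros.

Thus $S$ is exactly the zero set of $p$ in the open set $\mathbb R^2\setminus[0,\infty)^2$. This open set remains connected when $S$ is removed, and $p(0,0)=1$. Hence $p$ is positive on it away from $S$, and every point of $S$ is a local minimum.

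*Hessians.* Consider a point $(\zeta,1-\zeta)$ above $S$. A factor of (C.1) can vanish there only if $w=\alpha\zeta$ satisfies $|w|=|\zeta|$ and $|1-w|=|1-\zeta|$. This means $w\in\{\zeta,\bar\zeta\}$. Both values occur, and each determines $(\alpha,\beta)$.

So exactly two factors vanish, and they define distinct lines through the point. The product therefore has a nondegenerate Hessian there. The map $(\zeta,\tau)\mapsto(\zeta^8,\tau^8)$ is locally invertible at this point, so $\nabla^2p$ is nondegenerate too. At a local minimum it must then be positive definite. This proves assertion 1.

*Sign change.* On the real line $\zeta=\tau$, only the factor $1-2\zeta$ vanishes at $\zeta=1/2$. So $p$ changes sign there, which proves assertion 2.

*Rigidity.* Let $u\in V$ vanish on $S$ together with its gradient. The polynomial $u(\zeta^8,(1-\zeta)^8)$ has degree at most 64. It has 36 distinct double roots, two for each point of $S$. Since $72>64$, it is identically zero.

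Thus $u(\zeta^8,\tau^8)$ vanishes on the line $\zeta+\tau=1$, and by symmetry on all 64 lines in (C.1). Its degree is at most 64, so it is a constant multiple of their product. This proves assertion 3. $\square$

### C.4 Proof of Lemma 5.4

Consider the functionals $u\mapsto\int uq$ on $V$, where $q\ge0$ is smooth and compactly supported in $\operatorname{int}B\setminus S$. They form a convex cone in the finite-dimensional space $V^*$.

Suppose that $\nu$ is not in this cone. Separation then gives a nonzero $u\in V$ with $\int uq\ge0\ge\int u\,d\nu$ for all such $q$. So $u\ge0$ on $B$ and $u=0$ on $S$, which also forces $\nabla u=0$ on $S$. By Lemma 5.3, $u$ is a nonzero multiple of $p$. This is impossible, because $p$ takes both signs on $B$. Hence $q_0$ exists, and taking $u=1$ shows that it has mass one.

No nonzero polynomial vanishes on a disc. So every functional on $V$ is represented by a smooth function supported in a given closed disc inside $\{q_0>0\}$. Since $\deg p=8$, some functional vanishes on all polynomials of degree at most 7 and equals $-1$ at $p$. This gives $\chi$. $\square$

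## D PROOFS FOR SUPPORTING LEMMAS

**Lemma D.1.** Let $\Delta$ be a simplex inside a fixed bounded subset of $\mathbb R^{38}$. Let $\varphi$ be smooth and supported in the ball of radius 2, with $\|\varphi\|_{C^{39}}\le1$. Then, for $R\ge2$,

$$\int_{|\omega|\le R}\big|\widehat{\varphi\mathbf 1_\Delta}(\omega)\big|\,d\omega\le C(\log R)^{39},$$

with $C$ independent of the shape of $\Delta$.

*Proof.* For $n\ge2$, let

$$\Theta_n(\tau)=\frac12+\frac1\pi\int_{1/n}^n\frac{\sin(a\tau)}a\,da.$$

This is the Fourier transform of a measure of total variation at most $C\log n$. Dirichlet's integral gives $|\Theta_n|\le C$ and

$$|\Theta_n(\tau)-\mathbf 1_{\tau>0}|\le C\Big(\frac{|\tau|}n+\min\Big\{1,\frac1{n|\tau|}\Big\}\Big).$$

Write $\Delta=\bigcap_{k=1}^{39}\{w_k^\top x\ge b_k\}$, with $|w_k|=1$ and $|b_k|\le C$. Put $T(x)=\prod_k\Theta_n(w_k^\top x-b_k)$. Replacing one factor at a time gives

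$$\|\varphi(\mathbf 1_\Delta-T)\|_{L^1}\le C\,\frac{\log n}n.$$

The function $T$ is the Fourier transform of a measure of total variation at most $C(\log n)^{39}$. Also $\|\widehat\varphi\|_{L^1}\le C$. Hence $\|\widehat{\varphi T}\|_{L^1}\le C(\log n)^{39}$. The integral in the lemma is therefore at most

$$C(\log n)^{39}+CR^{38}\,\frac{\log n}n.$$

Taking $n=R^{39}$ completes the proof. $\square$
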